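\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{axP}{Axiom Q.III}
\newtheorem*{axF}{Axiom Q.IV}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\stein}{\mathrm{Stein}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
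\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator*{\minst}{min^{\star}}

\title{A short proof of the generalised quantum Sanov theorem\\
for composite i.i.d.\ and arbitrarily varying alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one family of quantum states is tested against another, the Stein exponent is the best rate at which the type II error probability can decay while the type I error probability stays small. Lami (arXiv:2510.06340) found a regularised formula for this exponent in finite dimension. In his theorem the alternative hypothesis is composite i.i.d.\ or arbitrarily varying over a closed base set, and the null hypothesis is a sequence of closed convex sets obeying four axioms, which hold for separable and for stabiliser states. The original proof reduces the problem to a classical doubly composite Chernoff--Stein lemma, established by blurring in a companion paper. We give a short, self-contained proof of the whole theorem. Our test measures one explicit observable on consecutive blocks of systems and looks at the sign of the sum of the outcomes. Both error probabilities are bounded by Markov's inequality. The arbitrarily varying case follows from the inequality between the arithmetic and geometric means. For non-empty sets, only two of the four axioms are needed: closure under permutations, and closure under conditioning on operators near the identity. The optimal measure in the formula can be chosen independently of the null hypothesis.
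\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Many certification problems in quantum information are hypothesis tests between sets of states. To certify that a source emits entanglement, for instance, one has to rule out every separable state of its $n$ outputs, however these outputs are correlated with each other. Moreover, the state emitted by a working source is seldom known exactly.

Formally, let $\cH$ be a finite-dimensional Hilbert space and $\cD(\cH)$ its set of states. We are given a \emph{null hypothesis} $\cA=(\cA_n)_n$ and an \emph{alternative hypothesis} $\cB=(\cB_n)_n$, where $\cA_n,\cB_n\subseteq\cD(\cH^{\otimes n})$. A \emph{test} is an operator $0\le E_n\le\id$ on $\cH^{\otimes n}$, which represents the decision in favour of $\cA$. Its type I and type II error probabilities are
\begin{equation}
\alpha_n(E_n)\coloneqq\sup_{\rho_n\in\cA_n}\Tr[\rho_n(\id-E_n)],\qquad
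\beta_n(E_n)\coloneqq\sup_{\sigma_n\in\cB_n}\Tr[\sigma_nE_n].
\end{equation}
With $\beta_\e(\cA_n\|\cB_n)\coloneqq\inf\{\beta_n(E_n):\alpha_n(E_n)\le\e\}$, the \emph{Stein exponent} is
\begin{equation}
\stein(\cA\|\cB)\coloneqq\lim_{\e\to0^+}\liminf_{n\to\infty}\Big\{-\frac1n\log\beta_\e(\cA_n\|\cB_n)\Big\}.
\end{equation}
A base set $\cB_1\subseteq\cD(\cH)$ generates a \emph{composite i.i.d.}\ hypothesis $\cB_1^\iid$ and an \emph{arbitrarily varying} hypothesis $\cB_1^\av$, whose $n$-th sets are
\begin{equation}
\cB_1^{\otimes n,\,\iid}\coloneqq\{\sigma^{\otimes n}:\sigma\in\cB_1\},\qquad
\cB_1^{\otimes n,\,\av}\coloneqq\{\sigma_1\otimes\dots\otimes\sigma_n:\sigma_1,\dots,\sigma_n\in\cB_1\}.
\end{equation}

For two simple i.i.d.\ hypotheses, the Stein exponent is the relative entropy~\cite{HP,ON}. Composite i.i.d.\ and arbitrarily varying null hypotheses were treated in~\cite{Bjelakovic,Noetzel}, and two composite i.i.d.\ hypotheses in~\cite{BBH}. Following work of Hayashi and Ito~\cite{HI}, the generalised quantum Sanov theorem of Lami, Berta and Regula~\cite{LBR} solved the case of a correlated null hypothesis, such as the separable states, against a simple i.i.d.\ alternative. Hayashi~\cite{HayashiDet} reproved it under weaker assumptions, using quantum empirical distributions. Fang, Fawzi and Fawzi~\cite{FFF} allowed both hypotheses to be correlated, under a condition on polar sets that fails for separable states.

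Our subject is the main theorem of Lami~\cite[Theorem~1]{Lami}, which extends~\cite{LBR} to the alternatives $\cB_1^\iid$ and $\cB_1^\av$. Its proof selects a block measurement by minimax and applies to the outcomes a classical theorem from the long companion paper~\cite{LamiCl}. It then returns to the quantum relative entropy by pinching. A further argument, based on discretisation and types, compares the two kinds of alternative.

There have been several developments since. Fang et al.~\cite[Corollary~45]{FCCGH} extend the formula to every fixed $\e\in(0,1)$, taking the result of~\cite{Lami} as an input. The papers~\cite{LRT,GLHL} solve the problem with the two hypotheses exchanged. Bergh and LaRacuente~\cite[Corollary~4.45]{BL} derive a doubly composite Stein's lemma, in the setting of the generalised quantum Stein's lemma, from a general theory of de Finetti measures and weak Schur sampling. We are not aware of an earlier self-contained proof of~\cite[Theorem~1]{Lami}.

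\subsection{Our contribution}

We prove~\cite[Theorem~1]{Lami} in full by a direct argument. Beyond linear algebra and compactness, it uses three textbook facts: data processing for the relative entropy, operator monotonicity of the logarithm, and the integral formula for the projector onto the symmetric subspace.

The main idea is as follows. Call a Hermitian operator $W$ on $k$ systems a \emph{witness} if $\Tr[\rho W]>0$ for all $\rho\in\cA_k$. Measure $W$ on $m$ disjoint blocks, and accept the null hypothesis if the outcomes have a non-negative sum. By Markov's inequality, the type II error is at most the expectation of $(e^{W})^{\otimes m}$, and the type I error is at most that of $(e^{-sW})^{\otimes m}$, for any $s>0$. Since no particular rate is required of the type I error, \emph{we may take $s$ as small as we like}. Then $e^{-sW}$ is close to the identity, and the axioms allow us to remove such operators one block at a time without leaving the null hypothesis. This takes care of all correlations in $\cA$, at no cost in the type II exponent. It remains to write down a good witness, and a log-likelihood ratio between two universal mixtures will do. Table~\ref{tab} compares the two proofs.

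\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.21\textwidth}p{0.37\textwidth}p{0.32\textwidth}}
\toprule
Step & Proof in~\cite{Lami} & This proof\\
\midrule
Correlated null hypothesis & Classical doubly composite lemma of~\cite{LamiCl}, proved by blurring & Markov's inequality with small $s$ (Proposition~\ref{prop:test})\\
Block measurement & Minimax for the measured relative entropy, then pinching & The explicit observable~\eqref{eq:W}\\
Arbitrarily varying alternative & Finite cover of the base set, then types & AM--GM inequality (Lemma~\ref{lem:av})\\
Optimal measure & Series of near-optimisers, depending on $\cA$ & Series built by Cramer's rule, independent of $\cA$ (Lemma~\ref{lem:mu})\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs. Both use the same standard converse.}
\label{tab}
\end{table}

The tools we combine have the following origins. Conditioning on one block at a time goes back to Piani~\cite{Piani} and to Brand\~ao, Harrow, Lee and Peres~\cite{BHLP}, and compatibility with measurements near the identity was used in~\cite{LBR}. Our inequality~\eqref{eq:mult} is an instance of the polar condition of~\cite{FFF}; the point is that it is needed only near the identity. The universal symmetric state of Lemma~\ref{lem:omega} is from~\cite{CKR,HayashiUniv,HT}. Universal likelihood-ratio tests descend from~\cite{Hayashi02}, and a statistic very close to~\eqref{eq:W}, measured on all $n$ systems at once, appears in~\cite[Table~2]{BL}. Lemma~\ref{lem:mu} uses the classical maximal-determinant argument behind Auerbach bases, barycentric spanners~\cite{AK} and Bernstein--Markov measures~\cite{BLPW}, and sums over block lengths as in~\cite[Lemma~8]{Lami}. Lemma~\ref{lem:av} is a version of Ahlswede's robustification technique~\cite{Ahlswede} that needs no finite alphabet; it uses the AM--GM inequality much as Hoeffding does~\cite{Hoeffding}.

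\section{Main results}

We impose two axioms on the null hypothesis $\cA=(\cA_n)_n$, and keep the labels they have in~\cite{Lami}. For $\pi\in S_n$, let $U_\pi$ be the unitary that permutes the factors of $\cH^{\otimes n}$.

\begin{axP}
If $\rho_n\in\cA_n$ and $\pi\in S_n$, then $U_\pi\rho_nU_\pi^\dagger\in\cA_n$.
\end{axP}

\begin{axF}
For every $k\ge1$, the identity has a neighbourhood $\cV_k$ among the Hermitian operators on $\cH^{\otimes k}$ such that, for all $F\in\cV_k$, $n\ge1$ and $\rho_{n+k}\in\cA_{n+k}$,
\begin{equation}
\Tr_{n+1,\dots,n+k}\big[\rho_{n+k}(\id^{\otimes n}\otimes F)\big]\in\cone(\cA_n)\coloneqq\{\lambda\rho_n:\lambda\ge0,\ \rho_n\in\cA_n\}.
\end{equation}
\end{axF}

Below, $\cP(\cC)$ is the set of Borel probability measures on a compact set $\cC$ of states, and exponents take values in $[0,\infty]$.

\begin{thm}\label{thm:main}
Let $\cH$ be finite dimensional, and let $\cB_1\subseteq\cD(\cH)$ be non-empty and closed. Let $\cA=(\cA_n)_n$ be a sequence of non-empty closed convex sets $\cA_n\subseteq\cD(\cH^{\otimes n})$ that satisfies Axioms~Q.III and~Q.IV. Then
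\begin{equation}\label{eq:iid}
\stein\big(\cA\,\big\|\,\cB_1^\iid\big)
=\minst_{\mu\in\cP(\cB_1)}\ \lim_{n\to\infty}\frac1n\inf_{\rho_n\in\cA_n}
D\Big(\rho_n\,\Big\|\int_{\cB_1}\dd\mu(\sigma)\,\sigma^{\otimes n}\Big)
\end{equation}
and
\begin{equation}\label{eq:av}
\begin{aligned}
\stein\big(\cA\,\big\|\,\cB_1^\av\big)
&=\stein\big(\cA\,\big\|\co(\cB_1)^\av\big)
=\stein\big(\cA\,\big\|\co(\cB_1)^\iid\big)\\
&=\minst_{\mu\in\cP(\co(\cB_1))}\ \lim_{n\to\infty}\frac1n\inf_{\rho_n\in\cA_n}
D\Big(\rho_n\,\Big\|\int_{\co(\cB_1)}\dd\mu(\sigma)\,\sigma^{\otimes n}\Big).
\end{aligned}
\end{equation}
Here $\minst$ is a minimum over the non-empty set of measures for which the limit exists. In each formula the minimum is attained by a measure that depends on $\cB_1$ only.
\end{thm}

The statement in~\cite{Lami} has two more assumptions. Axiom~Q.I asks for a state $\tau\in\cA_1$ of maximal support such that $\cA$ is stable under blockwise depolarisation towards $\tau$. Axiom~Q.II asks for closure under tensor powers. Together they give $\tau^{\otimes n}\in\cA_n$, so the sets considered there are non-empty, and Theorem~\ref{thm:main} contains~\cite[Theorem~1]{Lami}.

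For completeness we record the main applications, all of which were treated in~\cite{Lami}. The i.i.d.\ case of~(c) needed a separate argument there, because it can violate Axiom~Q.I.

\begin{cor}\label{cor:examples}
Let $\cH$ be finite dimensional and $\cB_1\subseteq\cD(\cH)$ non-empty and closed. Equations~\eqref{eq:iid} and~\eqref{eq:av} hold in each of the following cases.
\begin{itemize}
\item[(a)] $\cH=\cH_A\otimes\cH_B$, and $\cA_n$ is the set of states that are separable across $A^n:B^n$.
\item[(b)] $\cH=(\mathbb C^2)^{\otimes q}$, and $\cA_n$ is the convex hull of the pure stabiliser states on $qn$ qubits.
\item[(c)] $\cA_n=\co\big(\cF_1^{\otimes n,\,\mathrm f}\big)$, for a non-empty closed $\cF_1\subseteq\cD(\cH)$ and a fixed $\mathrm f\in\{\iid,\av\}$.
\end{itemize}
\end{cor}

\section{Notation}

Logarithms are natural. The relative entropy is $D(\rho\|\sigma)\coloneqq\Tr[\rho(\log\rho-\log\sigma)]$ if the support of $\rho$ lies in that of $\sigma$, and $+\infty$ otherwise. We use the same definition for unnormalised $\sigma\ge0$, and abbreviate
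\begin{equation}
D(\cA_n\|\sigma_n)\coloneqq\inf_{\rho_n\in\cA_n}D(\rho_n\|\sigma_n),\qquad
\Sigma_n^\mu\coloneqq\int\dd\mu(\sigma)\,\sigma^{\otimes n}.
\end{equation}
An operator $X$ on $\cH^{\otimes n}$ is \emph{permutation invariant} if it commutes with every $U_\pi$. The \emph{symmetrisation} of $X$ is $\widetilde X\coloneqq\frac1{n!}\sum_\pi U_\pi XU_\pi^\dagger$. With $d\coloneqq\dim\cH$, we write
\begin{equation}
N_k\coloneqq\binom{k+d^2-1}{k}\le(k+1)^{d^2-1}
\end{equation}
for the dimension of the $k$-th symmetric power of a $d^2$-dimensional vector space.

The next two lemmas are well known; we include their proofs. Let $\cH'$ be a copy of $\cH$, let $|\psi\rangle$ be a uniformly random unit vector in $\cH\otimes\cH'$, and set
\begin{equation}
\omega_k\coloneqq\E\big[\tau_\psi^{\otimes k}\big],\qquad\tau_\psi\coloneqq\Tr_{\cH'}\proj{\psi}.
\end{equation}

\begin{lemma}[\cite{CKR,HayashiUniv,HT}]\label{lem:omega}
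The permutation invariant state $\omega_k$ has the following properties.
\begin{itemize}
\item[(a)] Every permutation invariant $G\ge0$ on $\cH^{\otimes k}$ satisfies $G\le N_k\Tr[G]\,\omega_k$. In particular, $\omega_k>0$.
\item[(b)] It commutes with $\sigma^{\otimes k}$ for every $\sigma\in\cD(\cH)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $|g\rangle\coloneqq(\sqrt G\otimes\id)\big(\sum_i|ii\rangle\big)^{\otimes k}$. This vector has squared norm $\Tr G$ and lies in the symmetric subspace of $(\cH\otimes\cH')^{\otimes k}$. The projector onto that subspace is $N_k\,\E\big[\proj{\psi}^{\otimes k}\big]$, see~\cite{Harrow}. Hence $\proj g\le N_k\Tr[G]\,\E\big[\proj{\psi}^{\otimes k}\big]$. Now trace out the copies of $\cH'$.

(b) The law of $\tau_\psi$ is unitarily invariant, so $\omega_k$ commutes with $U^{\otimes k}$ for every unitary $U$. Work in an eigenbasis of $\sigma$. The entries of the commutator $[\omega_k,\operatorname{diag}(z_1,\dots,z_d)^{\otimes k}]$ are polynomials in $z$ that vanish whenever $|z_1|=\dots=|z_d|=1$. They therefore vanish identically, and in particular at the eigenvalues of $\sigma$.
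\end{proof}

\begin{lemma}[Converse, cf.~\cite{HP,BBH}]\label{lem:converse}
For every sequence $\cA$ of non-empty sets of states, every non-empty closed $\cB_1\subseteq\cD(\cH)$ and every $\nu\in\cP(\cB_1)$,
\begin{equation}
\stein\big(\cA\,\big\|\,\cB_1^\iid\big)\le\liminf_{n\to\infty}\frac1nD(\cA_n\|\Sigma_n^\nu).
\end{equation}
\end{lemma}

\begin{proof}
Take a test with $\alpha_n(E_n)\le\e<1$ and a state $\rho_n\in\cA_n$. Then $p\coloneqq\Tr[\rho_nE_n]\ge1-\e$ and $q\coloneqq\Tr[\Sigma_n^\nu E_n]\le\beta_n(E_n)$. The relative entropy does not increase under measurements~\cite{Lindblad}, so
\begin{equation}
D(\rho_n\|\Sigma_n^\nu)\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ge-\log2-(1-\e)\log\beta_n(E_n).
\end{equation}
Optimise over $\rho_n$ and $E_n$, divide by $n$, and let first $n\to\infty$ and then $\e\to0^+$.
\end{proof}

\section{Proofs}

\subsection{Two inequalities for the alternative hypothesis}

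We first show that a single mixture dominates a composite i.i.d.\ hypothesis, up to a polynomial factor.

\begin{lemma}\label{lem:mu}
For every non-empty closed $\cB_1\subseteq\cD(\cH)$ there is $\mu\in\cP(\cB_1)$ such that
\begin{equation}\label{eq:mu}
\sigma^{\otimes k}\le k(k+1)N_k\,\Sigma_k^\mu\qquad\text{for all }k\ge1\text{ and }\sigma\in\cB_1.
\end{equation}
\end{lemma}

\begin{proof}
Fix $k$, and let $V$ be the real span of $\{\sigma^{\otimes k}:\sigma\in\cB_1\}$. It lies in the $k$-th symmetric power of the space of Hermitian operators on $\cH$, so $L\coloneqq\dim V\le N_k$. Identify $V$ with $\mathbb R^L$. By compactness we can choose $\sigma_1,\dots,\sigma_L\in\cB_1$ that maximise $|\det(\sigma_1^{\otimes k},\dots,\sigma_L^{\otimes k})|$, and the maximum is non-zero because the tensor powers span $V$.

For $\sigma\in\cB_1$, expand $\sigma^{\otimes k}=\sum_ic_i\sigma_i^{\otimes k}$. Cramer's rule and maximality give $|c_i|\le1$. Hence
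\begin{equation}
\sigma^{\otimes k}\le\sum_{i=1}^L\sigma_i^{\otimes k}\le N_k\,\Sigma_k^{\mu_k},
\end{equation}
where $\mu_k$ is the uniform measure on $\{\sigma_1,\dots,\sigma_L\}$. The probability measure $\mu\coloneqq\sum_{k\ge1}\frac{\mu_k}{k(k+1)}$ then satisfies~\eqref{eq:mu}.
\end{proof}

Next, a permutation invariant test accepts a product state with at most polynomially larger probability than the corresponding i.i.d.\ state.

\begin{lemma}\label{lem:av}
Let $\sigma_1,\dots,\sigma_n\in\cD(\cH)$ and $\bar\sigma\coloneqq\frac1n\sum_i\sigma_i$. Every permutation invariant $E\ge0$ on $\cH^{\otimes n}$ satisfies
\begin{equation}
\Tr[E(\sigma_1\otimes\dots\otimes\sigma_n)]\le N_n\Tr[E\,\bar\sigma^{\otimes n}].
\end{equation}
\end{lemma}

\begin{proof}
Put $Y_i\coloneqq\bar\sigma^{-1/2}\sigma_i\bar\sigma^{-1/2}\ge0$, with the inverse taken on the support of $\bar\sigma$. This support contains that of each $\sigma_i$, so $\sigma_i=\bar\sigma^{1/2}Y_i\bar\sigma^{1/2}$. Since $\frac1n\sum_iY_i\le\id$, the AM--GM inequality gives $\prod_i\Tr[\tau Y_i]\le1$ for every state $\tau$. Apply Lemma~\ref{lem:omega}(a) to $G\coloneqq(\bar\sigma^{1/2})^{\otimes n}E(\bar\sigma^{1/2})^{\otimes n}$:
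\begin{equation}
\Tr\Big[E\bigotimes_i\sigma_i\Big]=\Tr\Big[G\bigotimes_iY_i\Big]
\le N_n\Tr[G]\ \E\prod_i\Tr[\tau_\psi Y_i]\le N_n\Tr[G].
\end{equation}
Finally, $\Tr G=\Tr[E\,\bar\sigma^{\otimes n}]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The following proposition takes the place of the classical theory of~\cite{LamiCl}. It is the only step that uses Axiom~Q.IV.

\begin{prop}\label{prop:test}
Let $\cA$ be a sequence of non-empty closed sets of states satisfying Axioms~Q.III and~Q.IV. Let $W$ be a Hermitian operator on $\cH^{\otimes k}$ with $\Tr[\rho W]>0$ for all $\rho\in\cA_k$. Then there are $\gamma\in(0,1)$ and tests $E_n$ such that, for all $n\ge k$ and $\sigma\in\cD(\cH)$,
\begin{equation}\label{eq:test}
\alpha_n(E_n)\le\gamma^{\lfloor n/k\rfloor},\qquad
\Tr[\sigma^{\otimes n}E_n]\le\big(\Tr[\sigma^{\otimes k}e^W]\big)^{\lfloor n/k\rfloor}.
\end{equation}
\end{prop}

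\begin{proof}
Taking $F=\id$ in Axiom~Q.IV and using Axiom~Q.III, we see that the marginal of a state in $\cA_n$ on any $j\ge1$ systems belongs to $\cA_j$. We may thus discard fewer than $k$ systems and assume that $n=mk$.

Let $S\coloneqq\sum_{j=1}^mW^{(j)}$, where $W^{(j)}$ is $W$ acting on the $j$-th block of $k$ systems. Let $E_n$ be the spectral projector of $S$ for the interval $[0,\infty)$. For every $s>0$,
\begin{equation}\label{eq:markov}
E_n\le e^{S}=(e^W)^{\otimes m},\qquad\id-E_n\le e^{-sS}=(e^{-sW})^{\otimes m}.
\end{equation}
The first of these inequalities gives the second bound in~\eqref{eq:test}.

By compactness, $a\coloneqq\min_{\rho\in\cA_k}\Tr[\rho W]>0$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $\Tr[\rho\,e^{-sW}]\le1-sa+s^2\|W\|_\infty^2$ for all $\rho\in\cA_k$ whenever $s\|W\|_\infty\le1$. We can therefore fix $s>0$, independently of $m$, so small that
\begin{equation}
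F\coloneqq e^{-sW}\in\cV_k\qquad\text{and}\qquad\gamma\coloneqq\max_{\rho\in\cA_k}\Tr[\rho F]<1.
\end{equation}
By~\eqref{eq:markov}, it remains to show that
\begin{equation}\label{eq:mult}
\Tr[\rho\,F^{\otimes m}]\le\gamma^m\qquad\text{for all }\rho\in\cA_{mk}.
\end{equation}
For $m=1$ this is the definition of $\gamma$. For $m\ge2$, Axiom~Q.IV gives $\lambda\ge0$ and $\rho'\in\cA_{(m-1)k}$ with
\begin{equation}
\Tr_{\text{last block}}[\rho\,(\id\otimes F)]=\lambda\rho'.
\end{equation}
Taking the trace shows that $\lambda$ is the expectation of $F$ in the marginal of $\rho$ on the last block. That marginal is in $\cA_k$, so $\lambda\le\gamma$. By induction, $\Tr[\rho\,F^{\otimes m}]=\lambda\Tr[\rho'F^{\otimes(m-1)}]\le\gamma^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu$ be the measure of Lemma~\ref{lem:mu}, and write $\Sigma_k\coloneqq\Sigma_k^\mu$.

\medskip\noindent\emph{The witness.}
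Fix $k\ge1$ and a real number $r<D(\cA_k\|\Sigma_k)$. For $\eta>0$ the function $\rho\mapsto D(\rho\|\Sigma_k+\eta\id)$ is continuous, and as $\eta\downarrow0$ it increases pointwise to $D(\rho\|\Sigma_k)\in[0,\infty]$. The open sets on which these functions exceed $r$ are thus nested, and they cover the compact set $\cA_k$. So we can fix $\eta>0$ with $D(\rho\|\Sigma_k+\eta\id)>r$ for all $\rho\in\cA_k$. Define
\begin{equation}\label{eq:W}
W\coloneqq\log(N_k\omega_k)-\log(\Sigma_k+\eta\id)-r\id.
\end{equation}

Let $\rho\in\cA_k$. Its symmetrisation $\widetilde\rho$ is in $\cA_k$, by convexity and Axiom~Q.III, and $\widetilde\rho\le N_k\omega_k$ by Lemma~\ref{lem:omega}(a). Operator monotonicity of the logarithm gives $\Tr[\widetilde\rho\log\widetilde\rho]\le\Tr[\widetilde\rho\log(N_k\omega_k)]$. As $W$ is permutation invariant,
\begin{equation}\label{eq:null}
\Tr[\rho W]=\Tr[\widetilde\rho\,W]\ge D(\widetilde\rho\,\|\Sigma_k+\eta\id)-r>0.
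\end{equation}
By Lemma~\ref{lem:omega}(b), $\omega_k$ commutes with $\Sigma_k$, so $e^W=N_ke^{-r}(\Sigma_k+\eta\id)^{-1}\omega_k$. Together with~\eqref{eq:mu}, this yields for every $\sigma\in\cB_1$
\begin{equation}\label{eq:alt}
\Tr[\sigma^{\otimes k}e^W]\le k(k+1)N_k^2\,e^{-r}\,\Tr\big[\Sigma_k(\Sigma_k+\eta\id)^{-1}\omega_k\big]\le k(k+1)N_k^2\,e^{-r}.
\end{equation}

\medskip\noindent\emph{The i.i.d.\ alternative.}
By~\eqref{eq:null}, Proposition~\ref{prop:test} applies to $W$. The resulting tests have vanishing type I error, and by~\eqref{eq:alt} their type II error is at most $\big(k(k+1)N_k^2e^{-r}\big)^{\lfloor n/k\rfloor}$. Letting $n\to\infty$ and then $r\uparrow D(\cA_k\|\Sigma_k)$, we obtain
\begin{equation}\label{eq:block}
\stein\big(\cA\,\big\|\,\cB_1^\iid\big)\ge\frac1kD(\cA_k\|\Sigma_k)-\frac1k\log\big(k(k+1)N_k^2\big)\qquad\text{for all }k\ge1,
\end{equation}
also when the right-hand side is infinite. The last term vanishes as $k\to\infty$. Combining this with Lemma~\ref{lem:converse} gives, for every $\nu\in\cP(\cB_1)$,
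\begin{equation}
\limsup_{k\to\infty}\frac1kD(\cA_k\|\Sigma_k^\mu)\le\stein\big(\cA\,\big\|\,\cB_1^\iid\big)\le\liminf_{n\to\infty}\frac1nD(\cA_n\|\Sigma_n^\nu).
\end{equation}
The choice $\nu=\mu$ shows that the limit exists for $\mu$ and equals the Stein exponent. The general case shows that no $\nu$ gives a smaller limit. This proves~\eqref{eq:iid}, with a minimiser that depends on $\cB_1$ only.

\medskip\noindent\emph{The arbitrarily varying alternative.}
Let $\cC\coloneqq\co(\cB_1)$, which is compact. We claim that, for all $n$ and $\e$,
\begin{equation}\label{eq:sandwich}
\beta_\e\big(\cA_n\big\|\cC^{\otimes n,\,\iid}\big)
\le\beta_\e\big(\cA_n\big\|\cC^{\otimes n,\,\av}\big)
=\beta_\e\big(\cA_n\big\|\cB_1^{\otimes n,\,\av}\big)
\le N_n\,\beta_\e\big(\cA_n\big\|\cC^{\otimes n,\,\iid}\big).
\end{equation}
The first inequality follows from the inclusion of the two sets. The equality holds because $\Tr[E_n(\sigma_1\otimes\dots\otimes\sigma_n)]$ is linear in each $\sigma_i$. For the last inequality, take any test $E_n$. Axiom~Q.III gives $\alpha_n(\widetilde E_n)\le\alpha_n(E_n)$. For $\sigma_1,\dots,\sigma_n\in\cB_1$ with average $\bar\sigma\in\cC$, Lemma~\ref{lem:av} gives
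\begin{equation}
\Tr\big[\widetilde E_n(\sigma_1\otimes\dots\otimes\sigma_n)\big]\le N_n\Tr\big[\widetilde E_n\bar\sigma^{\otimes n}\big]=N_n\Tr\big[E_n\bar\sigma^{\otimes n}\big].
\end{equation}
This proves~\eqref{eq:sandwich}. Since $N_n$ grows polynomially, the three Stein exponents in~\eqref{eq:av} coincide. The last expression in~\eqref{eq:av} is~\eqref{eq:iid} applied to $\cC$.
\end{proof}

\begin{rem}
Under the assumptions of Theorem~\ref{thm:main}, the tests just constructed achieve every type II rate below the Stein exponent with an exponentially small type I error; see~\eqref{eq:test}.
\end{rem}

\subsection{Proof of Corollary~\ref{cor:examples}}

\begin{proof}
In each case $\cA_n$ is the convex hull of a non-empty compact set that is closed under permutations. Only Axiom~Q.IV has to be checked, and we do so as in~\cite{Piani,Lami}.

(a) The identity is an interior point of the cone of separable operators on $A^k:B^k$~\cite{GB}, so we can take this cone as $\cV_k$. By linearity it suffices to consider a state and a positive semi-definite $F$ that are both products across the cut. The partial trace in Axiom~Q.IV is then a product of two positive semi-definite operators.

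(b) The pure stabiliser states on $qk$ qubits span the Hermitian operators and sum to a positive multiple of the identity. The cone they generate is therefore a neighbourhood of the identity, and we take it as $\cV_k$. Projecting some qubits of a pure stabiliser state onto a pure stabiliser state amounts to a Clifford unitary followed by post-selection in the computational basis. This leaves a non-negative multiple of a stabiliser state on the other qubits~\cite{Veitch}.

(c) Take as $\cV_k$ the positive semi-definite cone. The map in Axiom~Q.IV sends $\rho_1\otimes\dots\otimes\rho_{n+k}$ to a non-negative multiple of $\rho_1\otimes\dots\otimes\rho_n$.
\end{proof}

\section{Conclusion}

Under the assumptions of Theorem~\ref{thm:main}, every rate below the Stein exponent is achieved by measuring a single witness repeatedly, after a random permutation if the alternative is arbitrarily varying. The proof is short because the task is asymmetric. The correlated hypothesis is the one whose error only has to vanish, and for this it is enough to control its moment generating function near zero. Axiom~Q.IV provides that control.

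This also marks the limits of the method. The type I exponent it gives depends on the size of $\cV_k$, and we do not claim that it is optimal. Nor does the argument prove the generalised quantum Stein's lemma, where the correlated hypothesis is the one whose error must decay at the optimal rate. It would be interesting to know for which base sets $\cB_1$ a witness on a bounded number of systems is already enough.

\end{document}
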